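# LIMITS OF THE DIMENSION CALCULUS FOR POLYNOMIAL NEURAL NETWORKS: AN UNBOUNDED GAP AND A SERIES BOUND FOR NARROW LAYERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent census of minimal filling architectures rests on a calculus of upper bounds for neurovariety dimensions. The calculus is exact on most of the architectures for which it was needed. We show that in general it does not approximate the dimension within any constant factor. For two inputs, one output, quadratic activation and every large depth $L$, we construct an architecture on which the calculus returns the ambient dimension $A$, while the true dimension is at most $A\exp(-(\log L)^{1/9})$. The calculus still returns $A$ when it is given the exact dimension of every architecture of depth at most $L^{0.99}$. The proof uses a new upper bound in which the reciprocal capacities of narrow layers of comparable width are added, where the calculus takes only the smallest capacity. If many inputs and layer-dependent exponents are allowed, the gap grows linearly with depth. For every $L\ge3$ and $\varepsilon>0$ there is then an example on which the calculus returns $A$ and the dimension lies between $(1/(L-1)-\varepsilon)A$ and $(2/L+\varepsilon)A$.

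## 1. Introduction

**1.1. The objects.** Fix an architecture $d=(d_0,\dots,d_L)$ and exponents $r_1,\dots,r_{L-1}\ge2$. A polynomial neural network with weight matrices $W_k$ of size $d_k\times d_{k-1}$ computes
$$a_0=x,\qquad u_k=W_ka_{k-1},\qquad a_k=\sigma_k(u_k),$$
where $\sigma_k$ raises every coordinate to the power $r_k$. Its output is $u_L$. The *neurovariety* $V_d$ is the Zariski closure of the set of outputs. We work over $\mathbb C$, which does not change $\dim V_d$. A segment $(d_k,\dots,d_l)$ inherits its exponents from $d$.

Write $N_m(t)=\binom{t+m}{m}$ for the dimension of the space of forms of degree $t$ in $m+1$ variables. For $0\le k<L$ put
$$m_k=d_k-1,\qquad D_k=r_{k+1}\cdots r_{L-1},\qquad M_k=N_{m_k}(D_k).$$
Each output coordinate is a form of degree $D_k$ in $a_k$, so we call $M_k$ the *capacity* of layer $k$. The ambient dimension is $A(d)=d_LM_0$, and $d$ is *filling* when $\dim V_d=A(d)$.

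**1.2. The source and the question it leaves.** The source [1] proves minimality for the table of Dao and Rodriguez [2] and for 107 architectures of depth 8, all with $d_0=2$, $d_L=1$ and exponent 2. It does so by combining the following rules, whose validity does not require equal exponents.

- (D1) $\dim V_d\le A(d)$.
- (D2) $\dim V_d\le E(d):=d_L+\sum_{k=1}^Ld_k(d_{k-1}-1)$.
- (D5) $\dim V_d\le\dim V_{(d_0,\dots,d_k)}+\dim V_{(d_k,\dots,d_L)}-d_k$ for $0<k<L$.
- (D6) $\dim V_d\le w(N-w)+\dim V_{(w,d_{k+1},\dots,d_L)}$ for $0<k<L$, where $N=N_{m_0}(r_1\cdots r_k)$ and $w=\min(d_k,N)$.
- (M) $\dim V_d\le\dim V_{d'}$ if $d\le d'$ coordinatewise.

Here (D6) is the sharper of the two forms in [1, Section 11.2]. Of the source's two other rules, (D3) is an exact value at depth two, and (D4) is (D6) at $k=L-1$.

This calculus is very accurate in the range where it was tested. It determines 533 of the 605 dimensions needed at depth 8 and is off by at most 8 on the others. It also matches 11,779 of the 12,907 values in the search data accompanying [2]. For its remaining cases, the source suggests an additional input that detects defects at depth 3 or 4.

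We ask how far the method can be carried by inputs of that kind. For $\ell\ge2$ we grant the strongest one possible:

- (O$_\ell$) the exact value of $\dim V_d$, for every $d$ of depth at most $\ell$.

Let $C_\ell(d)$ be the least bound on $\dim V_d$ obtained by finitely many applications of these six rules, each dimension on a right-hand side being replaced by a bound already obtained. Then $\dim V_d\le C_\ell(d)$, and $C_\ell(d)$ is at most the value of each calculus in [1], at any level of recursion.

**1.3. Results.** The first result concerns the family studied in the census.

**Theorem 1.1 (Theorem A).** *Let $0<\varepsilon<1$. For every sufficiently large $L$ there is a unimodal architecture $d=(2,d_1,\dots,d_{L-1},1)$, with all exponents equal to $2$, such that*
$$C_\ell(d)=A(d)=2^{L-1}+1\quad\text{for }2\le\ell\le L^{1-\varepsilon},$$
*while*
$$\dim V_d\le A(d)\exp\!\big(-(\log L)^{1/9}\big).$$

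So the calculus cannot exclude that $d$ is filling, although $\dim V_d$ is a vanishing fraction of the ambient dimension.

An analogy explains the cause. The calculus treats a layer of capacity $M$ as passing $\min(h,M)$ dimensions out of $h$. A narrow layer behaves more like $M$ bins receiving $h$ balls at random. It loses a fixed fraction even when $h=M$, and successive layers add to the loss.

To make this precise, put
$$\kappa(n,m)=\frac{n!^2}{m!\,(2n-m)!}\quad(n\le m\le2n),\qquad\kappa(n,m)=0\quad(m>2n).$$
For $0\le c\le n$ we have $\kappa(n,n+c)=\prod_{l=1}^c\big(1-\frac c{n+l}\big)\ge1-c^2/n$.

**Theorem 1.2 (Theorem B, the series bound).** *Let $0\le i<j<L$ and $n=d_i-1\ge1$, and assume $d_k\ge d_i$ for $i<k\le j$. Define $H$ by*
$$\frac1H=\exp\!\Big(-\frac{4n^2}{D_j}\Big)\left(\frac1{M_i}+\sum_{k=i+1}^{j}\frac{(1-r_k^{-m_k})\,\kappa(n,m_k)}{2M_k}\right).$$
*Then $\dim V_d\le\dim V_{(d_0,\dots,d_j)}+d_LH$.*

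To apply this one needs many layers of nearly equal capacity. At exponent 2 that requires an arithmetic coincidence, which accounts for the rate in Theorem 1.1. With unequal exponents almost every layer can be used, and we can also bound the dimension from below.

**Theorem 1.3 (Theorem C).** *For every $L\ge3$ and $\varepsilon>0$ there are an architecture $d$ of depth $L$ with $d_L=1$ and exponents $r_1,\dots,r_{L-1}\ge2$ such that $C_2(d)=A(d)$ and*
$$\frac1{L-1}-\varepsilon\ \le\ \frac{\dim V_d}{A(d)}\ \le\ \frac2L+\varepsilon .$$

The upper estimate comes from Theorem 1.2, which is therefore asymptotically sharp within a factor of two on these examples.

**1.4. What is not claimed.** The examples are very large, and they contradict nothing in [1]. The obstruction concerns the six rules listed above. We prove no upper bound on the worst ratio $C_\ell(d)/\dim V_d$, and the exponent $1/9$ is not optimised. The lower bound on the dimension is proved only for the examples of Theorem 1.3, which have many inputs and unequal exponents.

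**1.5. Related work.** Rules (D2) and (D5) are due to Kileel, Trager and Bruna [3, Theorem 14 and Proposition 17]. Their bottleneck theorem [3, Theorem 19] is the closest earlier result. It says that width $2d_0-2$ at a fixed layer prevents filling at all large depths, but it does not estimate the loss. For large exponents and widths at least two before the output, the parameter count is known to be exact [4, 5]. Defective examples appear in [2] and [5], and [5] also allows unequal exponents. We know of no earlier example in which the recursive bound is wrong by an unbounded factor.

We use the description of a coordinatewise power as the quotient of a union of translates, as in Dey, Görlach and Kaihnsa [6]. Proposition 3.2 is an analogue of Harris's correlation inequality. Correlation inequalities were applied to Hilbert functions, for a different purpose, by Nie and Wang [7]. Averaging by Schur's lemma and bounding a rank by two traces are standard devices. The rate $2/L$ is familiar from the images of iterated random mappings [8].

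## 2. Preliminaries

For $Z\subseteq\mathbb C^{m+1}$, let $h_Z(t)$ be the dimension of the space of functions on $Z$ given by forms of degree $t$. A sum of a form vanishing on $Z$ and a form vanishing on $Z'$ vanishes on $Z\cap Z'$. Hence
$$h_{Z\cup Z'}\le h_Z+h_{Z'}-h_{Z\cap Z'}.\tag{1}$$

A *chart* is a map $\varphi:\mathbb C^{n+1}\to\mathbb C^{m+1}$ given by forms of one positive degree with no common zero other than $0$. A set is *$n$-covered* if it is a nonempty finite union of images of charts. Such a set is a closed cone of dimension $n+1$.

For a covered set, $h_Z(t)$ is the rank of a matrix that is polynomial in the coefficients of the charts. For a finite set, it is the rank of a matrix that is polynomial in the points. In both cases an upper bound on $h_Z(t)$ is a Zariski closed condition. We refer to this as *semicontinuity*.

The first lemma is classical and goes back to Macaulay.

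**Lemma 2.1.** *For $Z\subseteq\mathbb C^{n+1}$, the ratio $h_Z(t)/N_n(t)$ is non-increasing in $t$.*

*Proof.* The ratio is the proportion of monomials of degree $t$ outside an initial ideal of the homogeneous ideal of $Z$. Choose a monomial $y^\beta$ of degree $t$ uniformly, and multiply it by $y_l$ with probability $(\beta_l+1)/(t+n+1)$. The result is uniform among the monomials of degree $t+1$, and it lies in the initial ideal whenever $y^\beta$ does. □

Let $\sigma$ be the coordinatewise $r$-th power on $\mathbb C^{m+1}$. Let $\Gamma$ be the group of the $r^m$ matrices $\operatorname{diag}(1,\zeta_1,\dots,\zeta_m)$ with $\zeta_l^r=1$. The monomials
$$\omega_\alpha=y_0^{(r-1)m-|\alpha|}y_1^{\alpha_1}\cdots y_m^{\alpha_m},\qquad0\le\alpha_l<r,\tag{2}$$
have degree $(r-1)m$ and represent each character of $\Gamma$ once.

**Lemma 2.2.** *Let $X$ be the image of a chart none of whose coordinates is zero, and let $rt\ge(r-1)m$. Then*
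$$h_{\Gamma X}\big(rt-(r-1)m\big)\le r^m\,h_{\sigma X}(t)\le h_{\Gamma X}\big(rt+(r-1)m\big).$$
*The second inequality holds for all $t\ge0$.*

*Proof.* The $\Gamma$-invariant forms of degree $rt$ are the forms $f\circ\sigma$ with $\deg f=t$. So the invariant functions of degree $rt$ on $\Gamma X$ form a space $I$ of dimension $h_{\sigma X}(t)$.

Multiplication by $\omega_\alpha$ is injective on polynomial functions on $\Gamma X$, because $\omega_\alpha$ vanishes on no irreducible component. The spaces $\omega_\alpha I$ have distinct characters, which gives the second inequality. Each of the $r^m$ eigenspaces in degree $rt-(r-1)m$ is multiplied into $I$ by some $\omega_\alpha$, which gives the first. □

## 3. A union inequality for Hilbert functions

**Lemma 3.1.** *Let $X\subseteq\mathbb C^{m+1}$ be $n$-covered. Let $\pi$ be a linear map from $\mathbb C^{m+1}$ onto a space $\Lambda$ of dimension $n+1$, with $X\cap\ker\pi=\{0\}$. Let $Z\subset\Lambda\setminus\{0\}$ be finite, and fix $t$. For general $\gamma\in GL(\Lambda)$, the points of $\gamma Z$ are regular values of $\pi\varphi$ for each of the given charts $\varphi$ of $X$, and*
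$$h_{X\cap\pi^{-1}(\gamma Z)}(t)\ \ge\ \frac{h_X(t)\,h_Z(t)}{N_n(t)}.$$

*Proof.* The assertion about regular values follows from generic smoothness.

Identify $\Lambda$ with $\mathbb C^{n+1}$ and let $B=\bigoplus_sB_s$ be its coordinate ring. Let the charts be $\varphi_a$, of degrees $e_a$. The coordinates of $\pi\varphi_a$ form a homogeneous system of parameters of $\mathbb C[x_0,\dots,x_n]$. They therefore make this ring a free $B$-module, with a homogeneous basis $(z_{ab})_b$. For a form $f$ of degree $t$, write
$$f\circ\varphi_a=\sum_bz_{ab}\cdot(f_{ab}\circ\pi\varphi_a),\qquad f_{ab}\in B_{t_{ab}},\qquad t_{ab}=t-\frac{\deg z_{ab}}{e_a}\le t.$$
Terms for which $t_{ab}$ is not a nonnegative integer are omitted. The tuples $(f_{ab})$ form a subspace $W\subseteq\bigoplus_{a,b}B_{t_{ab}}$ of dimension $h_X(t)$.

The fibre of $\pi\varphi_a$ over a regular value $y$ is reduced, so the $z_{ab}$ restrict to a basis of the functions on it. Thus $f$ vanishes on $X\cap\pi^{-1}(y)$ exactly when all $f_{ab}(y)$ vanish. For general $\gamma$, the left side of the desired inequality is therefore the rank of the evaluation of $W$ on $\gamma Z$. By semicontinuity it suffices to find one $\gamma$ for which this rank is large enough.

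Give each $B_s$ a unitarily invariant inner product. Let $P$ be the orthogonal projector onto $W$. Let $Q_\gamma$ be the orthogonal projector whose kernel consists of the tuples vanishing on $\gamma Z$. The rank in question is $\operatorname{rank}(Q_\gamma P)$. It is at least $\operatorname{tr}(PQ_\gamma P)$, since $PQ_\gamma P$ has eigenvalues in $[0,1]$.

Each $B_s$ is irreducible under $U(n+1)$. By Schur's lemma, the average of $Q_\gamma$ over $U(n+1)$ acts on a summand $B_s$ as the scalar $h_Z(s)/N_n(s)$. By Lemma 2.1 this scalar is at least $h_Z(t)/N_n(t)$. So the average trace is at least $h_X(t)h_Z(t)/N_n(t)$. □

For $n\le m\le2n$ put
$$K_{n,m}(t)=\frac{N_n(t)^2}{N_{2n-m}(t)}.$$
The sequence $l\mapsto N_l(t)$ is log-concave, so $h_X(t)\le N_m(t)\le K_{n,m}(t)$ for every $X\subseteq\mathbb C^{m+1}$.

**Proposition 3.2.** *Let $n\le m\le2n$ and let $X,Y\subseteq\mathbb C^{m+1}$ be $n$-covered. With $K=K_{n,m}(t)$,*
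$$1-\frac{h_{X\cup Y}(t)}K\ \ge\ \Big(1-\frac{h_X(t)}K\Big)\Big(1-\frac{h_Y(t)}K\Big).$$

*Proof.* We suppress $t$. The plan is to find many independent points in the intersection of $X$ with a translate of $Y$, using Lemma 3.1 twice.

Choose a surjection $\pi:\mathbb C^{m+1}\to\mathbb C^{n+1}$ with $Y\cap\ker\pi=\{0\}$. Choose a subspace $F\subseteq\mathbb C^{n+1}$ of dimension $2n-m+1$ and a finite set $Z\subset F\setminus\{0\}$ with $h_Z=N_{2n-m}$. With $\gamma$ as in Lemma 3.1, set
$$\Lambda=\pi^{-1}(\gamma F),\qquad Z'=Y\cap\pi^{-1}(\gamma Z).$$
Then $\dim\Lambda=n+1$, the set $Z'\subset\Lambda\setminus\{0\}$ is finite, and $h_{Z'}\ge h_YN_{2n-m}/N_n$. Each point of $Z'$ is $\psi(q)$ for a chart $\psi$ of $Y$ such that $\pi\psi$ is regular at $q$. Since $\ker\pi\subseteq\Lambda$,
$$\operatorname{im}d\psi_q+\Lambda=\mathbb C^{m+1}.\tag{3}$$

Next choose a surjection $\pi':\mathbb C^{m+1}\to\Lambda$ with $X\cap\ker\pi'=\{0\}$. Apply Lemma 3.1 to $X$, $\pi'$ and $Z'$, obtaining $\gamma'$. Regard $g_0=\gamma'^{-1}\pi'$ as an endomorphism of $\mathbb C^{m+1}$. The finite set $Z''=X\cap g_0^{-1}(Z')$ satisfies
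$$h_{Z''}\ge h_Xh_{Z'}/N_n\ge h_Xh_Y/K.$$
Each of its points is $\varphi(p)$ for a chart $\varphi$ of $X$, with $g_0\varphi(p)=\psi(q)$ and $\operatorname{im}d(g_0\varphi)_p=\Lambda$.

By (3), the map $(p,q)\mapsto g_0\varphi(p)-\psi(q)$ is a submersion at each such pair. By the implicit function theorem, the equation $g\varphi(p)=\psi(q)$ has a nearby solution whenever $g$ is near $g_0$. So for all invertible $g$ near $g_0$, the set $X\cap g^{-1}Y$ contains a small perturbation of $Z''$, and $h_{X\cap g^{-1}Y}\ge h_Xh_Y/K$. By (1),
$$h_{X\cup g^{-1}Y}\le h_X+h_Y-h_Xh_Y/K.$$
This is a Zariski closed condition on $g\in GL_{m+1}$, and it holds on a nonempty Euclidean open set. It therefore holds for every $g$, including the identity. □

**Corollary 3.3.** *Let $n\le m\le2n$. Let $X\subseteq\mathbb C^{m+1}$ be the image of a chart on $\mathbb C^{n+1}$ none of whose coordinates is zero. With $t'=rt+(r-1)m$,*
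$$\frac1{h_{\sigma X}(t)}\ \ge\ \frac1{h_X(t')}+\frac{r^m-1}{2K_{n,m}(t')}.$$

*Proof.* Put $p=r^m$, $K=K_{n,m}(t')$ and $x=h_X(t')/K\in(0,1]$. Lemma 2.2 and repeated use of Proposition 3.2 give
$$p\,h_{\sigma X}(t)\le h_{\Gamma X}(t')\le K\big(1-(1-x)^p\big).$$
It remains to check that
$$\frac p{1-(1-x)^p}\ge\frac1x+\frac{p-1}2.$$
This is clear at $x=1$. Otherwise, substituting $1-x=\exp(-2v)$ turns it into $\tanh(pv)\le p\tanh v$, which holds by concavity. □

## 4. The series bound

*Proof of Theorem 1.2.* Treat the $n+1$ coordinates of $a_i$ as independent variables. For general weights put
$$X_i=\mathbb C^{n+1},\qquad X_k=\sigma_k(W_kX_{k-1})\quad(i<k\le j).$$
All the widths involved are at least $n+1$, so the kernel of a general $W_k$ meets $X_{k-1}$ only at $0$. Hence $W_kX_{k-1}$ is the image of a chart, and no coordinate of that chart is zero.

Set $t_j=D_j$ and, going downwards,
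$$t_{k-1}=\begin{cases}r_kt_k+(r_k-1)m_k&\text{if }m_k\le2n,\\ r_kt_k&\text{otherwise.}\end{cases}$$
Write $h_k=h_{X_k}(t_k)$. If $m_k>2n$, substitution gives $h_k\le h_{k-1}$. If $m_k\le2n$, then Corollary 3.3 and the inequality $h_{W_kX_{k-1}}\le h_{X_{k-1}}$ give
$$\frac1{h_k}\ge\frac1{h_{k-1}}+\frac{r_k^{m_k}-1}{2K_{n,m_k}(t_{k-1})}.\tag{4}$$

In both cases $t_{k-1}+2n\le r_k(t_k+2n)$. Therefore $t_k+2n\le\lambda D_k$ for $i\le k\le j$, where $\lambda=1+2n/D_j$. Moreover,
$$K_{n,m}(t)=N_n(t)\prod_{l=2n-m+1}^n\frac{t+l}l\le\frac{(t+n)^m}{\kappa(n,m)\,m!}.$$
Since $M_k\ge D_k^{m_k}/m_k!$, we obtain, for $m_k\le 2n$,
$$K_{n,m_k}(t_{k-1})\le\frac{\lambda^{2n}r_k^{m_k}M_k}{\kappa(n,m_k)}.$$
Similarly $h_i=N_n(t_i)\le\lambda^{2n}M_i$. Summing (4) and using $\lambda^{2n}\le\exp(4n^2/D_j)$ gives $h_j\le H$.

The number $h_j$ is the rank of the substitution $F\mapsto F(a_j)$ on forms of degree $D_j$. By semicontinuity this rank is at most $H$ for all weights. Substituting the actual activations for the variables $a_i$ cannot increase it.

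Every output is a $d_L$-tuple of forms $F(\sigma_j(u_j))$ with $u_j\in V_{(d_0,\dots,d_j)}$. For fixed $u_j$, these tuples lie in a vector space of dimension at most $d_LH$. The theorem follows. □

## 5. What the calculus cannot see

The next proposition says that the calculus learns nothing from narrow layers of sufficient capacity when a wide block follows them.

**Proposition 5.1.** *Let $d_L=1$ and $A=A(d)$, and let $0\le j<J-1$ with $J\le L$. For $k<J$ put $R_k=r_{k+1}\cdots r_{J-1}$, and put $A'=N_{m_0}(R_0)$. Assume:*

1. *$N_{m_k}(R_k)\ge A'$ for $k\le j$;*
2. *$d_k\ge A$ for $j<k<J$;*
3. *either $J=L$, or else $d_0=2$, all exponents are $2$, and $d_k=2^{L-k}$ for $J\le k\le L$.*

*Then $C_\ell(d)=A$ for $2\le\ell\le J-j$.*

*Proof.* Since $A\ge A'$, the inequality in assumption 1 holds for all $k<J$. Let $\mathcal T$ be the class of architectures $v=(v_k,\dots,v_l)$, with $0\le k<J\le l\le L$ and the exponents of $d$, such that
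$$v_q\ge d_q\quad(k<q\le l),\qquad N_{v_k-1}(R_k)\ge A'.$$
This class contains $d$. For $v\in\mathcal T$, let $v^+$ be obtained by replacing $v_q$ with $\max(v_q,A)$ for $k<q\le j$.

*Step 1: $\dim V_{v^+}\ge A$.* Choose $A'$ linear forms whose $R_k$-th powers are independent, and let $S$ be the span of these powers. All hidden layers of $v^+$ before layer $J$ have width at least $A'$, so the powers can be computed in parallel. Thus $u_J$ can be any tuple of elements of $S$. If $J=L$, this suffices, because $A'=A$.

Otherwise $A=2^{L-J}(A'-1)+1$. The identity $4fg=(f+g)^2-(f-g)^2$ lets a layer of width $2w$ multiply $w$ pairs of forms. So the outputs include all $2^{L-l}$-tuples of products of $2^{l-J}$ elements of $S$, padded with zeros. By unique factorisation, these form a set of dimension
$$2^{L-l}\big(2^{l-J}(A'-1)+1\big)\ge A.$$

*Step 2: every bound derived for a member $v$ of $\mathcal T$ is at least $A$.* We use induction on the length of the derivation, together with the fact that every derived bound is true. If $k\ge j$, then $v=v^+$ and Step 1 applies. So assume $k<j$, and consider the last rule used.

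- (O$_\ell$) does not apply, since $v$ has depth greater than $J-j$.
- (D1), and (D6) at a layer $q>j$, have the same right-hand side for $v$ and for $v^+$. The result is therefore a true bound for $v^+$, and Step 1 applies.
- (D2) gives at least $v_l+v_{j+2}(v_{j+1}-1)\ge v_{j+1}\ge A$.
- (M) passes to another member of $\mathcal T$.
- (D5) at a layer $q$ produces two segments. Each has dimension at least $v_q$, as one sees from outputs equal to a vector times a power of a linear form. The right segment is in $\mathcal T$ if $q<J$, and the left one is in $\mathcal T$ if $q\ge J$. So the bound is at least $A+v_q-v_q$.
- (D6) at a layer $q\le j$ gives at least a bound already derived for $(w,v_{q+1},\dots,v_l)$. We check that this architecture is in $\mathcal T$. That is immediate if $w=v_q$. Otherwise $w$ is the dimension of the space of forms of degree $r_{k+1}\cdots r_q$ in $v_k$ variables. Products of $R_q$ such forms span all forms of degree $R_k$, so $N_{w-1}(R_q)\ge N_{v_k-1}(R_k)\ge A'$.

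Hence $C_\ell(d)\ge A$, and (D1) gives equality. □

## 6. Two inputs and exponent two

We need many widths $n+1$ for which some capacity $N_n(2^\alpha)\approx2^{\alpha n}/n!$ is close to one common value. The next lemma supplies them.

**Lemma 6.1.** *Let $\nu$ be a sufficiently large integer and $y=\nu^9$. There are integers $y^\nu<n_1<\dots<n_s\le(2y)^\nu$, integers $c_1,\dots,c_s$, and a residue class modulo some $\Delta\le16^y$, such that:*

1. *$s\ge\nu^{\nu/5}$ and $(n_s-n_1)^2\le n_1/16$;*
2. *$|\log_2(n_i!/n_1!)-c_i|\le2$ for all $i$;*
3. *$n_i$ divides $Q+c_i$ for all $i$ and all $Q$ in the residue class.*

*Proof.* Let $\Delta$ be the product of the primes in $(y,2y]$. Then $\Delta\le4^{2y}$. Let $\mathcal S\subset(y^\nu,(2y)^\nu]$ be the set of products of $\nu$ distinct such primes. By the prime number theorem there are at least $y/(2\log y)$ of these primes, so
$$|\mathcal S|\ge\rho\,(2y)^\nu,\qquad\rho:=(4\nu\log y)^{-\nu}.$$
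Put $T=\lfloor y^{\nu/4}/2\rfloor$. Some interval of $T^2$ consecutive integers contains at least $\rho T^2/2$ elements of $\mathcal S$. Keep only these, and let $x$ be the least of them. By Dirichlet's approximation theorem there are integers $p$ and $1\le q\le T$ with
$$|q\log_2x-p|\le1/T.$$

Since $q<y^\nu$, the number $g=\gcd(n,q)$ takes at most $2^\nu$ values for $n\in\mathcal S$. Put $G=2^{\nu+3}/\rho$, which is at most $T^2$ for large $\nu$. Discard the elements with $g>G$. There are at most $2^\nu\cdot2T^2/G=\rho T^2/4$ of them.

Sort the remaining elements by their residue modulo $q$, which determines $g$, and then by their residue modulo $qg$. This gives at most $qG$ classes. Subdivide further by cutting the interval into at most $2T/q$ pieces of length at most $qT$. There are now at most $2GT$ classes, so one class $n_1<\dots<n_s$ has
$$s\ge\frac{\rho T}{8G}=\frac{\rho^2T}{2^{\nu+6}}=\nu^{\nu/4-o(\nu)}.$$
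Also $(n_s-n_1)^2\le T^4\le n_1/16$. This proves assertion 1.

Write $n_i=n_1+qgj_i$, where $0\le gj_i<T$, and put $c_i=pgj_i$. The number $\log_2(n_i!/n_1!)$ differs from $(n_i-n_1)\log_2x$ by at most $T^2\log_2(1+T^2/x)<1$. The latter differs from $c_i$ by at most $gj_i/T<1$. This proves assertion 2.

Suppose a prime divides both $n_i$ and $n_{i'}$. It then divides $qg(j_i-j_{i'})$, and if it divides $q$ it also divides $g$. In either case it divides $g(j_i-j_{i'})$, and hence $c_i-c_{i'}$. The congruences $Q\equiv-c_i\pmod{n_i}$ are therefore compatible. Their moduli are squarefree divisors of $\Delta$, so the Chinese remainder theorem gives assertion 3. □

*Proof of Theorem 1.1.* Apply Lemma 6.1 with $\nu=\lfloor(\tfrac1{10}\log L)^{1/9}\rfloor$. Then $\Delta\le\sqrt L$, and $s$, $n_s$, $\log_2(n_s!)$ and all $|c_i|$ are at most $L^{o(1)}$. Choose $Q$ in the residue class with $L-\Delta<Q\le L$. Define the integers
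$$\alpha_i=\frac{Q+c_i}{n_i},\qquad J=\lfloor Q-\log_2(n_1!)\rfloor-2.$$
For large $L$ we have $0<L-J\le2\sqrt L$ and $L^{1-\varepsilon}\le\alpha_i\le L/2$.

Since $n_i^2/2^{\alpha_i}\to0$, the number $N_{n_i}(2^{\alpha_i})$ lies between $2^{\alpha_in_i}/n_i!$ and twice that value. Assertion 2 of the lemma then gives
$$2^J\le N_{n_i}(2^{\alpha_i})\le2^{J+6}\qquad(1\le i\le s).\tag{5}$$
The $\alpha_i$ are strictly decreasing. Indeed, if $\alpha_{i+1}\ge\alpha_i$, the ratio of the two corresponding capacities would be at least $2^{\alpha_i}/(n_i+1)>64$, contrary to (5).

Put $k_0=0$ and $k_i=J-1-\alpha_i$, so that $0<k_1<\dots<k_s<J-1$. Define $d_0=2$ and
$$d_k=\begin{cases}n_i+1&\text{if }k_{i-1}<k\le k_i,\\ 2^{L-1}+1&\text{if }k_s<k<J,\\ 2^{L-k}&\text{if }J\le k\le L.\end{cases}$$
This architecture is unimodal.

*The calculus.* Apply Proposition 5.1 with $j=k_s$. Here $A'=2^{J-1}+1$. For $k_{i-1}<k\le k_i$ we have $R_k\ge2^{\alpha_i}$, so (5) gives assumption 1. The other two assumptions hold by construction. Thus $C_\ell(d)=A(d)$ for $2\le\ell\le\alpha_s+1$, which includes the required range.

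*The dimension.* Apply Theorem 1.2 to $(d_0,\dots,d_J)$, between the layers $k_1$ and $k_s$, with $n=n_1$. The layers $k_1,\dots,k_s$ have the capacities in (5). We have $\kappa(n_1,n_i)\ge1/2$ by assertion 1 of the lemma, and $\exp(-4n_1^2/2^{\alpha_s})\ge1/2$ for large $L$. Keeping only the terms of these $s$ layers gives
$$\frac1H\ge\frac12\cdot\frac s8\cdot2^{-J-6}.$$

Now split $d$ at layer $J$ by (D5). Bound the segments $(d_0,\dots,d_{k_s})$ and $(d_J,\dots,d_L)$ by their numbers of weights. For large $L$,
$$\dim V_d\le L(n_s+1)^2+2^{L-J}\,\frac{2^{J+10}}s+4^{L-J}\le\frac{2^{12}A(d)}s.$$
Finally, $\log s\ge\frac15\nu\log\nu$, which exceeds $(\log L)^{1/9}+12\log2$ for large $L$. □

## 7. Unequal exponents: a linear gap, from both sides

**7.1. A converse for one layer.** We use the following facts from the Berezin quantisation of projective space; see [9, Section 4].

Let $\mathcal H_k$ be the space of harmonic polynomials of bidegree $(k,k)$ on $\mathbb C^{m+1}$. We view it inside $L^2(\mathbb P^m)$, with the invariant probability measure, and represent points by unit vectors. The $\mathcal H_k$ are pairwise inequivalent irreducible representations of $U(m+1)$, and
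$$\dim\mathcal H_k=N_m(k)^2-N_m(k-1)^2\ge\frac{N_m(k)^2}{k+1}.$$

The Berezin transform $B_s$ is the integral operator with kernel $N_m(s)|\langle x,y\rangle|^{2s}$. These operators commute, preserve positivity and fix constants. The operator $B_s$ vanishes on $\mathcal H_k$ for $k>s$. For $k\le s$ it acts on $\mathcal H_k$ by the scalar
$$\beta_{s,k}=\prod_{l=0}^{k-1}\frac{s-l}{s+m+k-l}.$$
In particular, $\beta_{s,k}\ge1/2$ when $s\ge2k(k+m)$.

With the Hilbert–Schmidt norm, $\operatorname{End}(\operatorname{Sym}^t\mathbb C^{m+1})$ is an orthogonal sum of copies of $\mathcal H_0,\dots,\mathcal H_t$. If $Y$ lies in the $k$-th summand, its symbol $b_Y(x)=\langle Yx^t,x^t\rangle$ lies in $\mathcal H_k$, and
$$N_m(t)\,\|b_Y\|^2=\beta_{t,k}\,\|Y\|^2.\tag{6}$$

Put $\eta_m=20\sum_{k\ge1}k^2(k+1)/N_m(k)$. The series converges for $m\ge5$, and $\eta_m\to0$ as $m\to\infty$ by dominated convergence.

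**Proposition 7.1.** *Fix $m\ge9$, and let $r\to\infty$ with $t\sim mr^m$. Let $X\subset\mathbb C^{m+1}$, depending on $r$, be a nonzero cone contained in a hyperplane, and put $h=h_X(t)$. There is a unitary matrix $g$ with*
$$h_{\Gamma gX}(t)\ \ge\ \frac{r^mh}{1+h/N_{m-1}(t)+\eta_m+o(1)}.$$

*Proof.* Let $P$ be the orthogonal projector onto the span of $\{x^t:x\in X\}$ in $\operatorname{Sym}^t\mathbb C^{m+1}$. It has rank $h$. Write $P=\sum_kP_k$ according to the decomposition above, and put
$$P^g=r^{-m}\sum_{\zeta\in\Gamma}(\zeta g)P(\zeta g)^{-1}.$$
This is a positive semidefinite operator of trace $h$ and rank $h_{\Gamma gX}(t)$. By Cauchy–Schwarz, its rank is at least $h^2/\|P^g\|^2$.

The operator $P^g$ is the orthogonal projection of $gPg^{-1}$ onto the $\Gamma$-invariant operators. Averaging over $g\in U(m+1)$, Schur orthogonality gives
$$\mathbb E\|P^g\|^2=\sum_{k=0}^t\mu_k\|P_k\|^2,\qquad\mu_k=\frac{\dim\mathcal H_k^\Gamma}{\dim\mathcal H_k}.\tag{7}$$
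We estimate three ranges of $k$.

*The term $k=0$.* It equals $h^2/N_m(t)$, and
$$N_m(t)=\frac{t+m}mN_{m-1}(t)\sim r^mN_{m-1}(t).$$

*The range $k>r^2$.* As a $\Gamma$-module, $\mathcal H_k$ is the part of bidegree $(k,k)$ of the domain $\mathbb C[y,\bar y]/(\sum_l y_l\bar y_l)$. Multiply its invariants by the elements $\omega_\alpha\bar y_0^{(r-1)m}$, with $\omega_\alpha$ as in (2). The resulting spaces have distinct characters, so
$$r^m\dim\mathcal H_k^\Gamma\le\dim\mathcal H_{k+(r-1)m}.$$
Since $\dim\mathcal H_k$ is a polynomial in $k$, we get $\mu_k\le(1+o(1))r^{-m}$ uniformly in this range. As $\sum_k\|P_k\|^2=h$, the range contributes at most $(1+o(1))h/r^m$.

*The range $1\le k\le r^2$.* We first bound $\|P_k\|$ using the hyperplane. Let $\delta$ be the invariant probability measure on its projectivisation. By Schur's lemma, the projector onto the $s$-th symmetric power of the hyperplane has symbol
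$$N_{m-1}(s)\int|\langle x,z\rangle|^{2s}\,d\delta(z)=\frac m{s+m}\,B_s\delta(x).$$
The symbol of a projector is at most 1, so $B_s\delta\le(s+m)/m$. For $s=t$ this projector dominates $P$, so $0\le b_P\le\frac m{t+m}B_t\delta$. Consequently
$$B_sb_P\le\frac m{t+m}B_tB_s\delta\le\frac{s+m}t.$$
The integral of $b_P$ is $h/N_m(t)$. Hence
$$\beta_{s,k}\|b_{P_k}\|^2\le\langle b_P,B_sb_P\rangle\le\frac{h(s+m)}{t\,N_m(t)}.$$
Take $s=2k(k+m)$, which is at most $t$ for large $r$. Then $s+m\le5k^2m$, and (6) yields
$$\|P_k\|^2\le20k^2\,\frac{mh}t.\tag{8}$$

Next we bound $\mu_k$. A monomial $y^\alpha\bar y^{\alpha'}$ of bidegree $(k,k)$ is $\Gamma$-invariant only if $\alpha\equiv\alpha'\pmod r$. For each $\alpha$ there are at most $N_m(\lfloor k/r\rfloor)$ such $\alpha'$. Therefore
$$\mu_k\le(k+1)\,\frac{N_m(\lfloor k/r\rfloor)}{N_m(k)}.$$
For $k<r$ the numerator of the fraction is 1. For $r\le k\le r^2$ the fraction is at most $m!\,(2/r)^m$, so these $k$ contribute $O(r^{8-m})=o(1)$ to $\sum k^2\mu_k$. By (8) and $m/t\sim r^{-m}$, the whole range contributes at most $(\eta_m+o(1))h/r^m$ to (7).

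Altogether,
$$\mathbb E\|P^g\|^2\le\frac h{r^m}\Big(1+\frac h{N_{m-1}(t)}+\eta_m+o(1)\Big).$$
Any $g$ for which $\|P^g\|^2$ is at most its mean has the required property. □

**7.2. The examples.**

*Proof of Theorem 1.3.* Fix $n$, large in terms of $L$ and $\varepsilon$, and put $d_k=n+1+k$ for $0\le k\le L-2$. Let $r_{L-1}=R$ tend to infinity. For $k=L-2,\dots,1$ in turn, let $r_k$ be the largest integer for which $M_{k-1}\le M_k$. This condition reads
$$N_{m_k-1}(r_kD_k)\le N_{m_k}(D_k).$$
Hence $r_k^{m_k-1}\sim D_k/m_k$, and so
$$r_k\to\infty,\qquad M_{k-1}\sim M_k,\qquad D_{k-1}\sim m_kr_k^{m_k}.\tag{9}$$
Put $A=M_0$, $d_{L-1}=A$ and $d_L=1$. Proposition 5.1 with $j=L-2$ and $J=L$ gives $C_2(d)=A$.

*Upper bound.* Apply Theorem 1.2 with $i=0$ and $j=L-2$. The number of weights in $(d_0,\dots,d_{L-2})$ does not depend on $R$, and $\kappa(n,m_k)\ge1-L^2/n$. Therefore
$$\limsup_{R\to\infty}\frac{\dim V_d}A\le\Big(1+\frac{L-2}2\Big(1-\frac{L^2}n\Big)\Big)^{-1}.$$
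The right side tends to $2/L$ as $n\to\infty$.

*Lower bound.* Put $t_{L-2}=R$ and $t_{k-1}=r_kt_k-(r_k-1)m_k$, so that $t_k\sim D_k$. Define
$$w_0=1,\qquad w_k=\frac{w_{k-1}}{1+w_{k-1}+\eta_{m_k}}.$$
We choose weights inductively so that the image $X_k$ of $x\mapsto a_k$ satisfies $h_{X_k}(t_k)\ge(w_k-o(1))A$. This holds for $X_0=\mathbb C^{n+1}$.

Embed $X_{k-1}$ in a hyperplane of $\mathbb C^{m_k+1}$. By (9), Proposition 7.1 applies with $m=m_k$, $r=r_k$ and $t=t_{k-1}$, and here $N_{m-1}(t)\sim A$. By semicontinuity, we may perturb the resulting $g$ within $GL_{m+1}$ so that no coordinate vanishes identically on $gX_{k-1}$. Let $W_k$ be the embedding followed by $g$. The first inequality of Lemma 2.2 gives
$$h_{X_k}(t_k)\ge r_k^{-m_k}\,h_{\Gamma gX_{k-1}}(t_{k-1})\ge(w_k-o(1))A.$$

The forms of degree $R$ in $a_{L-2}$ make up a space of dimension $h_{X_{L-2}}(R)\le A$. This space has a basis consisting of $R$-th powers of linear forms in $a_{L-2}$. Since $d_{L-1}=A$, the whole space lies in $V_d$. Thus
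$$\liminf_{R\to\infty}\frac{\dim V_d}A\ge w_{L-2}.$$
As $n\to\infty$ we have $w_k\to1/(k+1)$. Choosing first $n$ and then $R$ large proves the theorem. □

## 8. Controls

Three cases that can be computed directly illustrate the argument. None is used in the proofs above.

(i) Two general subspaces of dimension $n+1$ in $\mathbb C^{m+1}$, with $n\le m\le2n$, have a union with $h=2N_n-N_{2n-m}$. So Proposition 3.2 holds with equality for them, and its constant $K$ cannot be decreased.

(ii) Take $L=3$ in Section 7.2, and write $m=n+1$. The coordinatewise $r_1$-th power of a general hyperplane is a hypersurface of degree $r_1^{m-1}\sim R/m$ [6, Corollary 2.8]. Its Hilbert function is $N_m(R)-N_m(R-r_1^{m-1})$. Hence $\dim V_d/A\to1-(1-1/m)^m$. For large $m$ this is close to $1-1/e=0.632\ldots$, which lies between the bounds $1/2$ and $2/3$ of Theorem 1.3.

(iii) A loss of the same kind occurs in $(2,3,3,4,10,17,11,12,4,2)$, which [1, Theorem 1.3] leaves at the ambient dimension 514. Here the Hilbert function can be bounded by hand.

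The three binary quadrics in $u_2$ satisfy a conic equation. The product of its four sign translates is a quartic equation in their squares $a_2$. The eleven coordinates of $u_6$ have degree 8 in $a_2$, so they lie in a space of dimension at most $N_2(8)-N_2(4)=30$. That space depends only on three quadrics up to scale, hence on six parameters. Splitting at layer 6 gives
$$\dim V\le(6+11\cdot30)+E(11,12,4,2)-11=336+172-11=497.$$
This is the value reported in [2]. It supplies the case missing from the source's proof that $(2,3,4,4,10,17,11,12,4,2)$ is a minimal filling architecture.

## 9. Verification

No statement here depends on a machine computation, and none has been formalised. Besides standard algebraic geometry and representation theory, the cited inputs are the rules of Section 1.2, the classical number theory in Lemma 6.1, and the Berezin formulas in Section 7.1. The Berezin formulas are needed only for the lower bound in Theorem 1.3.
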